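# Robust mean estimation from the ranks of the mutual distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Many simple robust estimators of a mean in a Hilbert space are weighted averages whose weights depend only on the order of the mutual distances between the data. We determine how accurate such an estimator can be. Consider $N$ data, $K=\varepsilon N\ge2$ outliers with $\varepsilon$ below an absolute constant, and confidence $1-e^{-K}$. Let the covariance have trace at most $T$ and operator norm at most $\sigma^2$, and put $d=T/\sigma^2$.

For $d\ge\varepsilon^{-6}$, the optimal error is of order $\sqrt{T/N}+\varepsilon^{3/2}\sqrt T$. It is attained in polynomial time, with a smaller worst-case bias than the geometric median. For $d\le N$, the optimal error is
$$\sqrt{T/N}+\sigma\sqrt\varepsilon\,\big(d^{3/16}+(\varepsilon d)^{3/10}\big)+\varepsilon^{3/2}\sqrt T$$
up to a factor $d^{o(1)}$. This lower bound persists for i.i.d. data without outliers, so no such estimator is subgaussian.

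**Keywords:** Robust mean estimation, rank statistics, mutual distance matrix, minimax rates.

## 1. Introduction

Let $\mathcal X$ be a separable Hilbert space of infinite dimension. We observe $X_1,\dots,X_N\in\mathcal X$. Most of these vectors are heavy-tailed measurements of an unknown mean $\mu$, and the others are arbitrary. We want to estimate $\mu$.

On the real line, the order of the data is enough to choose good weights, since the trimmed mean is optimal (Lugosi and Mendelson, 2021). The points of a Hilbert space are not ordered, but their mutual distances are. Depersin and Lecué (n.d.) compute $K$ block means and return the one whose median distance to the others is smallest; see also Hsu and Sabato (2016). For a covariance $\Sigma$ they obtain the rate $\sqrt{\mathrm{Tr}(\Sigma)K/N}$ of Minsker (2015). They regard as the cost of simplicity the gap between this rate and the subgaussian rate
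$$\sqrt{\mathrm{Tr}(\Sigma)/N}+\sqrt{\|\Sigma\|_{op}K/N}.\tag{1}$$
Their selection rule only compares distances. We ask what the best rule of this kind can achieve. Three groups of earlier results bear on the question.

- The rate (1) is attainable (Lugosi and Mendelson, 2019), also in polynomial time and with outliers (Hopkins, 2020; Diakonikolas et al., 2020; Depersin and Lecué, 2022; Oliveira et al., 2026). These algorithms use the numerical values of the data, through eigenvectors or semidefinite programs.
- Methods based on the distance to a centre lose a power of the effective rank $d$. Norm thresholding (Catoni and Giulini, 2018) leads to a factor $d^{1/4}$ on the deviation term (Das et al., 2024). With a fraction $\varepsilon$ of outliers, the geometric median can have a bias of order $\varepsilon\sqrt{\mathrm{Tr}(\Sigma)}$ (Lai et al., 2016).
- Many procedures use only comparisons of distances. Examples are nearest-neighbour outlier removal (Ramaswamy et al., 2000), lens depth (Liu and Modarres, 2011), minimum-diameter averaging (El Mhamdi et al., 2018), nearest-neighbour mixing (Allouah et al., 2023) and the ordinal methods of Kleindessner and von Luxburg (2017). We know of no minimax result for this class.

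We work in the following model, where $0<\sigma^2\le T$ and $2\le K\le c_0N$ for a small absolute constant $c_0$.

**Assumption 1** *There are independent vectors $\tilde X_1,\dots,\tilde X_N$ with mean $\mu$ such that $\mathbb E\|\tilde X_i-\mu\|^2\le T$ and $\mathbb E\langle v,\tilde X_i-\mu\rangle^2\le\sigma^2$ for all unit vectors $v$. The set $\mathcal O=\{i:X_i\ne\tilde X_i\}$ has at most $K$ elements. This set and the outliers may depend on all the $\tilde X_i$.*

A *rank estimator* is a combination $\sum_iw_iX_i$ with real weights summing to one. The weights are a possibly randomized function of the order, ties included, of the numbers $\|X_i-X_j\|$. They may depend on $N,K,T,\sigma$. A *row-rank estimator* uses only the order within each row of the distance matrix, that is, the list of neighbours of each point.

Let $\mathcal R$ be the infimum of the radii $r$ such that some rank estimator has error at most $r$ with probability at least $1-e^{-K}$ whenever Assumption 1 holds. Define $\mathcal R_{row}$ likewise. Put
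$$\varepsilon=K/N,\qquad d=T/\sigma^2,\qquad\lambda=\log(ed),$$
$$\Psi=\sqrt{T/N}+\sigma\sqrt\varepsilon\,\big(d^{3/16}+(\varepsilon d)^{3/10}\big)+\varepsilon^{3/2}\sqrt T.$$
We prove that
$$\mathcal R_{row}\asymp\sqrt{T/N}+\sigma\sqrt\varepsilon\,d^{1/4}+\varepsilon\sqrt T\qquad\text{for all }d,\tag{2}$$
$$\mathcal R\asymp\sqrt{T/N}+\varepsilon^{3/2}\sqrt T\qquad\text{if }d\ge\varepsilon^{-6},\tag{3}$$
$$e^{-C\sqrt\lambda}\,\Psi\le\mathcal R\le C\lambda\,\Psi\qquad\text{if }\min(d,K^{8/5})\le N.\tag{4}$$

So comparisons across rows improve on norm thresholding and on the geometric median by polynomial factors, but they cannot reach (1). For $K=d$, every rank estimator loses a factor $d^{3/16-o(1)}$, whatever the sample size and even without outliers. The lower bound in (4) holds for all $d$. We do not prove a matching upper bound when both $N<d<\varepsilon^{-6}$ and $K^{8/5}>N$.

Section 2 describes two estimators and Section 3 gives their guarantees. Section 4 refines the second one to obtain the upper bound in (4). Section 5 proves the lower bounds. It also shows that the rate of Depersin and Lecué is optimal among rank rules applied to their block means.

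**Notations:** The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. We set $Y_i=X_i-\mu$, $\tilde Y_i=\tilde X_i-\mu$, $G_{ij}=\langle Y_i,Y_j\rangle$ and
$$D_{ij}=\|X_i-X_j\|^2=G_{ii}+G_{jj}-2G_{ij}.$$
For $A\subset[N]$, $\bar X_A$ is the average of $(X_i)_{i\in A}$, $Y_A=\sum_{i\in A}Y_i$, and
$$\Gamma(A)=\max\{\|Y_S\|:S\subset A,\ |S|\le K\}.$$

## 2. Trimming algorithms in the ranked distance matrix

Our estimators discard some data and average the rest. The aim is to keep a set $A$ for which $\Gamma(A)$ is small, so that no $K$ remaining points can pull the average far.

**Sorting.** We play the tournament of Lugosi and Mendelson (2019) between the data points. For $i<j$, say that $i$ beats $j$ if $D_{ri}\le D_{rj}$ for at least $N/2$ indices $r$, and that $j$ beats $i$ otherwise. List the indices by decreasing number of wins. Given an integer $L$, let $A_0$ be this list without its last $5L$ entries. Then
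$$\hat\mu^{(0)}=\bar X_{A_0}$$
is a row-rank estimator.

**Shells.** Outliers that pull in a common direction have large inner products $G_{ij}$. A large inner product shows up as a small distance only among points of similar norms. We therefore cut $A_0$ into shells on which $\|Y_i\|^2$ is nearly constant. This can be done from ranks, because comparing two differences of squared norms amounts to comparing two sums.

Cut the list $A_0$ into consecutive chunks $Q_1,Q_2,\dots$ of size $100K$, and drop the incomplete last chunk. For $a\ne b$, let $\Delta_{ab}$ be the lower median of $(D_{ij})_{i\in Q_a,j\in Q_b}$. For disjoint intervals of chunk indices, write
$$[a,b]\preceq[a',b']\quad\text{if}\quad\Delta_{ba'}\le\Delta_{ab'}.$$
Given an integer $M\ge1$, call an interval *narrow* if it is $\preceq$ each of $M$ pairwise disjoint intervals. Any two disjoint intervals are comparable. Hence, among any $2M+1$ pairwise disjoint intervals, one is narrow.

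Scan the chunks from left to right. Mark a chunk whenever it is the right end of a non-narrow interval containing no marked chunk. The intervals that trigger marks are disjoint, so there are at most $2M$ marks. Every maximal run of unmarked chunks is narrow. Discard the marked chunks and the two end chunks of each run. The nonempty remainders of the runs are the *shells*.

There are at most $3M$ shells, each with at least $100K$ points. At most $900MK$ points of $A_0$ have been discarded.

**Close pairs.** Finally, we remove points that are too close to one another.

> **input:** $X_1,\dots,X_N$ and $K$
> **output:** an estimator $\hat\mu^{(1)}$ of $\mu$
>
> 1. Construct $A_0$ with $L=\lfloor N/20\rfloor$ and the shells with $M=\lfloor N/(4000K)\rfloor$.
> 2. Put $B=\lceil K\varepsilon^2\rceil$. Call two distinct indices *linked* if they are congruent modulo $B$.
> 3. In each shell, delete the two points of the closest remaining linked pair. Do this $6K$ times, or until no linked pair remains.
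> 4. Return the average of the points left in the shells.

**Algorithm 1:** Removal of close pairs within shells.

At most $N/2$ points are discarded. Narrowness can be tested by greedy interval packing, so the running time is polynomial in $N$ once the ranks are given. The algorithm uses neither $T$ nor $\sigma$.

## 3. Statistical guarantees for $\hat\mu^{(0)}$ and $\hat\mu^{(1)}$

**Theorem 1** *Let Assumption 1 hold, and compute $\hat\mu^{(0)}$ with $L=\min(\lceil K\sqrt d\rceil,\lfloor N/10\rfloor)$. Each of the following bounds holds with probability at least $1-e^{-K}$:*
$$\|\hat\mu^{(0)}-\mu\|\lesssim\sqrt{T/N}+\sigma\sqrt\varepsilon\,d^{1/4}+\varepsilon\sqrt T,$$
$$\|\hat\mu^{(1)}-\mu\|\lesssim\sqrt{T/N}+\sigma d^{1/4}+\varepsilon^{3/2}\sqrt T.$$

We need two lemmas. The truncation argument in the first follows Lugosi and Mendelson (2021). For $K\le L\le N/10$ and a large absolute constant $C_1$, put
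$$\kappa=C_1\big(\sigma+\sqrt{T/N}\big),\qquad\tau=\sqrt{NT/L}+4\kappa\asymp\sqrt{NT/L}.$$

**Lemma 1** *Under Assumption 1, the following statements hold with probability at least $1-5e^{-2K}$.*

*(a) If $i$ precedes $j$ in the list, then $\|Y_i\|\le\|Y_j\|+4\kappa$. Moreover, $\|Y_i\|\le\tau$ for all $i\in A_0$.*

*(b) Every $A\subset[N]$ with $|A^c|\le N/2$ satisfies*
$$\|\bar X_A-\mu\|\lesssim\sqrt{\frac TN}+\sigma\frac{L+|A^c|}{\sqrt{NL}}+\frac{\Gamma(A)}N.$$

**Proof.** Let $r_0=\sqrt{NT}+\sigma\sqrt{NK}$. Let $f$ be 1-Lipschitz, with $f(0)=0$ and $|f|\le b$. Symmetrization, contraction and Talagrand's inequality (Klein and Rio, 2005) give, with probability at least $1-e^{-2K}$,
$$\sup_{\|v\|\le1}\Big|\sum_i\big(f(\langle v,\tilde Y_i\rangle)-\mathbb Ef(\langle v,\tilde Y_i\rangle)\big)\Big|\le C(r_0+bK).\tag{5}$$
We will use (5) four times, together with the inequality $(|x|-a)_+\le x^2/(4a)$. The choice $f(x)=\min((|x|-b/2)_+,b/2)$ gives
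$$\sup_{\|v\|\le1}\big|\{i:|\langle v,\tilde Y_i\rangle|>b\}\big|\le N\sigma^2/b^2+C(r_0/b+K).\tag{6}$$

(a) For $b=\kappa$, the right side of (6) is at most $N/4$ if $C_1$ is large and $c_0$ is small. So for each unit vector $v$, more than $N/2$ indices $r$ satisfy $|\langle v,Y_r\rangle|\le\kappa$. If $i$ beats $j$, there is therefore an $r$ with $D_{ri}\le D_{rj}$ and $\langle Y_r,Y_i-Y_j\rangle\le\kappa\|Y_i-Y_j\|$. This gives
$$\|Y_i\|^2-\|Y_j\|^2\le2\kappa(\|Y_i\|+\|Y_j\|),$$
so that $\|Y_i\|\le\|Y_j\|+2\kappa$.

If $i$ precedes $j$, then $i$ beats $j$ or beats some index that beats $j$. Otherwise $j$ would have more wins than $i$. This proves the first claim.

The expected number of indices with $\|\tilde Y_i\|^2>NT/L$ is at most $L$. By Chernoff's bound there are fewer than $4L$ of them, with probability at least $1-e^{-2K}$. One of the last $5L$ entries of the list then has $\|Y_j\|^2\le NT/L$. The second claim follows from the first.

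(b) Take $b=r_0/K$ and $a=\sigma\sqrt{N/L}$. Let $\psi$ be the projection onto $[-b,b]$, and write $\psi_i=\psi(\langle v,\tilde Y_i\rangle)$. Apply (5) to $\psi$ and to $(|\psi|-a)_+$. Uniformly over unit vectors $v$,
$$\Big|\sum_i\psi_i\Big|\lesssim r_0,\qquad\sum_i(|\psi_i|-a)_+\lesssim r_0+\sigma\sqrt{NL}.$$
Let $S$ be the set of $i\in A$ such that $i\in\mathcal O$ or $|\langle v,\tilde Y_i\rangle|>b$. By (6), $|S|\lesssim K$, so $\|Y_S\|\lesssim\Gamma(A)$. Hence
$$\langle v,Y_A\rangle=\langle v,Y_S\rangle+\sum_{i=1}^N\psi_i-\sum_{i\in A^c\cup S}\psi_i\lesssim\Gamma(A)+r_0+\sigma\sqrt{NL}+a(|A^c|+K).$$
Take the supremum over $v$ and divide by $|A|$. ■

**Lemma 2** *Suppose that Lemma 1(a) holds. Suppose also that there are $\nu>0$ and $J\subset[N]$, with $|J^c|\le10K$, such that any two distinct chunks $Q,Q'$ satisfy*
$$\sum_{i\in Q\cap J}\sum_{j\in Q'\cap J}G_{ij}^2\le100K^2\nu^2.\tag{7}$$
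*Put $\gamma=\tau^2/M+24\kappa\tau+4\nu$. For any two shells, possibly equal, there is a number $\omega$ such that*
$$\omega-D_{ij}/2\le G_{ij}\le\omega-D_{ij}/2+\gamma\tag{8}$$
*for all $i$ in the first shell and all $j$ in the second.*

**Proof.** Let $f_a=\max\{G_{ii}:i\in Q_1\cup\dots\cup Q_a\}$ and $f_0=0$. This sequence is nondecreasing and bounded by $\tau^2$. By Lemma 1(a),
$$f_{a-1}-8\kappa\tau\le G_{ii}\le f_a\qquad(i\in Q_a).$$
By (7), at least 80% of the pairs in $Q_a\times Q_b$ have $|G_{ij}|\le\nu$. Therefore
$$f_{a-1}+f_{b-1}-16\kappa\tau-2\nu\le\Delta_{ab}\le f_a+f_b+2\nu.$$
So $[a,b]\preceq[a',b']$ implies
$$f_{b-1}-f_a\le f_{b'}-f_{a'-1}+16\kappa\tau+4\nu.$$
Over $M$ disjoint intervals, the increments $f_{b'}-f_{a'-1}$ sum to at most $\tau^2$, so one of them is at most $\tau^2/M$. If $[a,b]$ is narrow, $G_{ii}$ thus varies by at most $\gamma$ on $Q_{a+1}\cup\dots\cup Q_{b-1}$. This applies to every shell, and (8) follows from $2G_{ij}=G_{ii}+G_{jj}-D_{ij}$. ■

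**Proof of Theorem 1.** The first bound follows from Lemma 1, since $\Gamma(A_0)\le K\tau$.

For the second, we use the deletion method (Janson and Ruciński, 2004). Give each unordered pair of distinct indices the weight
$$Z_{ij}=\langle\tilde Y_i,\tilde Y_j\rangle^2\big(1+B\,\mathbf 1\{i,j\text{ linked}\}\big).$$
There are at most $N^2/(2B)$ linked pairs, so the expected total weight is at most $Z=N^2T\sigma^2$.

Consider the sum, over all sequences of $2K$ disjoint pairs, of the product of their weights. By independence, its expectation is at most $Z^{2K}$. If every deletion of at most $4K$ indices leaves a total weight above $eZ$, this sum exceeds $(eZ)^{2K}$. By Markov's inequality, that has probability at most $e^{-2K}$. Outside this event, after also deleting $\mathcal O$, we obtain a set $J$ with $|J^c|\le5K$ and
$$\sum_{\{i,j\}\subset J}G_{ij}^2\big(1+B\,\mathbf 1\{i,j\text{ linked}\}\big)\le eN^2T\sigma^2.\tag{9}$$
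We assume (9) and the conclusions of Lemma 1. The total failure probability is at most $6e^{-2K}\le e^{-K}$.

By (9), Lemma 2 applies with $\nu=\sigma\sqrt T/\varepsilon$. Since $\tau^2\asymp T$ and $M\asymp1/\varepsilon$,
$$\gamma\lesssim\varepsilon T+T/\sqrt N+\sigma\sqrt T/\varepsilon.$$

Let $A$ be the set of survivors, and let $i,j\in A$ be linked and in the same shell. Then $6K$ disjoint pairs were deleted from that shell, each at least as close as $\{i,j\}$. At least $K$ of them lie in $J$. By (9), one of these has squared inner product at most $eN^2T\sigma^2/(BK)\le eT\sigma^2/\varepsilon^4$. So (8) gives
$$G_{ij}\le\gamma':=\gamma+2\sigma\sqrt T/\varepsilon^2.$$

Split any $S\subset A$ with $|S|\le K$ according to shell and residue modulo $B$. There are at most $3MB$ parts. The sum over a part of size $n$ has norm at most $n\sqrt{\gamma'}+\tau\sqrt n$. Therefore
$$\frac{\Gamma(A)}N\le\frac{K\sqrt{\gamma'}+\tau\sqrt{3MBK}}N\lesssim\varepsilon^{3/2}\sqrt T+\frac{\varepsilon\sqrt T}{N^{1/4}}+\sigma d^{1/4}+\sqrt{\frac TN}.$$
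Since $\varepsilon N^{-1/4}\le\varepsilon^2+N^{-1/2}$, Lemma 1(b) concludes the proof. ■

When $d\ge\varepsilon^{-6}$, we have $\sigma d^{1/4}\le\varepsilon^{3/2}\sqrt T$. Theorem 1 thus gives the upper bounds in (2) and (3).

## 4. Refinement by a vote between shells

Algorithm 1 looks for close pairs inside each shell only. For smaller $d$, the outliers can spread over many shells and hide in the noise of each one. To detect them, we let every shell rank the points of every other shell. We use the following result from social choice theory.

**Lemma 3 (Jiang et al., 2020)** *Let $n$ voters each rank the same finite set of candidates, and let $k\ge1$ be an integer. There is a committee of at most $k$ candidates such that each candidate is preferred to all its members by at most $32n/k$ voters.*

We call such a committee *stable*. For a point $i$, a shell $b$ and an integer $h\le K$, let $\delta_h(i,b)$ be the $h$-th smallest of the numbers $D_{ij}$, $j\in b$. These quantities always refer to the full shells.

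> **input:** $X_1,\dots,X_N$ and integers $K,L,M$
> **output:** an estimator $\hat\mu^{(2)}$ of $\mu$
>
> 1. Construct $A_0$ and the shells. Put $k=\lceil\sqrt M\rceil$ and $x=\lceil K/k\rceil$. Let $\mathcal H$ be the set of powers of two in $[\max(1,K/M^3),K]$.
> 2. For each shell $a$ and each $h\in\mathcal H$, flag the $8K$ points of $a$ with the smallest $\delta_h(\cdot,a)$.
> 3. For each shell $a$ and each $h\in\mathcal H$, let every shell $b$ rank the points of $a$ by increasing $\delta_h(\cdot,b)$, breaking ties by index. Choose $x$ committees of size at most $k$ in succession, each stable among the points not yet chosen. Flag their members.
> 4. Return the average of the unflagged points of the shells.

**Algorithm 2:** Removal of stable committees.

This is a rank estimator, and we make no claim about its running time.

**Theorem 2** *Let Assumption 1 hold with $\min(d,K^{8/5})\le N$. There is a choice of $L,M$, depending only on $N,K,d$, such that $\|\hat\mu^{(2)}-\mu\|\lesssim\lambda\Psi$ with probability at least $1-e^{-K}$.*

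**Proof.** *Parameters.* If $d>K^{8/5}$, increase $\sigma$ until $d=K^{8/5}$. Then $d\le N$, so $\varepsilon d\le K$, and the two middle terms of $\Psi$ are at most $\sqrt{T/N}$. This changes $\Psi$ by at most a constant factor. We may thus assume $d\le\min(N,K^{8/5})$.

For a small absolute constant $c_1\ge c_0$, take
$$m=\min(d^{3/8},c_1/\varepsilon),\qquad L=\lceil mK\rceil,\qquad M=\big\lceil\min\big((d/m)^{2/5},m/\lambda\big)\big\rceil.$$
Then $d\lesssim mK$, $xk\le3K$ and $M\log(eM)\lesssim m$. The set $A$ of survivors satisfies $|A^c|\le CmK\le N/2$ if $c_1$ is small enough.

*Step 1: a set of well-spread inliers.* We prune the sample sequentially with a matrix potential, in the spirit of Steinhardt et al. (2018). Put
$$\Lambda=N\sigma^2+\tau^2,\qquad y_i=\Lambda^{-1/2}\tilde Y_i\mathbf 1\{\|\tilde Y_i\|\le\tau\}.$$
For a finite-rank operator $W\succeq0$, let $F(W)=d+\mathrm{Tr}(e^W-I)$. As $\|y_i\|\le1$, the Golden–Thompson inequality gives
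$$F(W+y_i\otimes y_i)\le F(W)+2\langle y_i,e^Wy_i\rangle.$$

Start from $W=0$. For $i=1,\dots,N$, set $V_i=2\langle y_i,e^Wy_i\rangle/F(W)$. If $V_i\le1/K$, accept $i$ and add $y_i\otimes y_i$ to $W$. Conditionally on the past,
$$\mathbb EV_i\le\frac{2\big(T+\sigma^2\mathrm{Tr}(e^W-I)\big)}{N\sigma^2F(W)}=\frac2N.$$
Hence $\mathbb E\exp\big(\sum_i\min(KV_i,1)\big)\le e^{4K}$, and the sum in the exponent is at most $6K$ with probability at least $1-e^{-2K}$. In that case at most $6K$ indices are rejected, and the final operator satisfies $e^{\|W\|_{op}}\le F(W)\le e^6d$.

We work on this event and on that of Lemma 1. Let $J$ be the set of accepted indices outside $\mathcal O$, so that $|J^c|\le7K$. With
$$\nu=\tau\sqrt{6\lambda\Lambda/K}+\tau^2M^{-5/4},$$
we have
$$\sum_{j\in J\cap A_0}G_{ij}^2\le K\nu^2\qquad\text{for every }i\in A_0.\tag{10}$$
Lemma 2 applies, and $\gamma\lesssim M^{1/4}\nu$ because $\kappa\tau\lesssim\nu$.

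Let $g_h(i,b)$ be the positive part of the $h$-th largest of the numbers $G_{ij}$, $j\in b$. From now on $h$ ranges over the powers of two in $[1,K]$. We use three facts. By (8), if $i,i'$ lie in the same shell, then
$$\delta_h(i',b)\le\delta_h(i,b)\ \Longrightarrow\ g_h(i,b)\le g_h(i',b)+\gamma.\tag{11}$$
For $U\subset J\cap A_0$, applying (10) to the indices in $U$ and to those in $A_0\setminus J$ gives
$$h\sum_{i\in U}\sum_bg_h(i,b)^2\le\sum_{i\in U}\sum_{j\in A_0}G_{ij}^2\le(|U|+7K)K\nu^2.\tag{12}$$
Finally, for a subset $S$ of a shell $b$ with $|S|\le K$, grouping the order statistics dyadically gives
$$\langle Y_i,Y_S\rangle\le\sum_{h\le|S|}h\,g_h(i,b).\tag{13}$$

*Step 2: sums within one shell.* Let $i$ be a survivor in the shell $a$, and let $h\in\mathcal H$. At least $K$ of the points flagged in line 2 belong to $J$. By (11) and (12),
$$g_h(i,a)\le\gamma+3\nu\sqrt{K/h}.$$
This also holds for $h<K/M^3$, because $g_h\le\tau^2\le M^{5/4}\nu$. By (13), any set $S$ of $n\le K$ survivors in a single shell satisfies
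$$\|Y_S\|\lesssim n\sqrt\gamma+\sqrt\nu\,K^{1/4}n^{3/4}.\tag{14}$$

*Step 3: inner products across shells.* Call a shell *light* if it contains at most $x/4$ indices of $J^c$. Put $z=\sqrt M\log(eM)$.

Let $i$ be a survivor in a light shell, and let $h\in\mathcal H$. For each committee, at most $96\sqrt M$ shells prefer $i$ to all its members. Outside a set $E_h(i)$ of at most $192\sqrt M$ shells, this therefore happens for at most half of the committees. So for $b\notin E_h(i)$, at least $x/4$ committee members $i'\in J$ satisfy $\delta_h(i',b)\le\delta_h(i,b)$. By (11) and (12),
$$\sum_{b\notin E_h(i)}h\,(g_h(i,b)-\gamma)_+^2\le\frac{40K^2\nu^2}x\lesssim\sqrt M\,K\nu^2.$$
For the small scales, the bound $g_h\le\tau^2$ gives
$$\sum_{h<K/M^3}\sum_bh\,g_h(i,b)^2\le6K\tau^4/M^2\le6\sqrt M\,K\nu^2.$$
Thus $E(i)=\bigcup_{h\in\mathcal H}E_h(i)$ satisfies
$$|E(i)|\lesssim z,\qquad\sum_{b\notin E(i)}\sum_hh\,(g_h(i,b)-\gamma)_+^2\lesssim zK\nu^2.\tag{15}$$

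*Step 4: a self-bounding inequality.* Let $\alpha$ be the maximum of $\|Y_S\|/|S|^{3/4}$ over nonempty sets of at most $K$ survivors in light shells, with $\alpha=0$ if there are none. Take a maximizer $S$, of size $n$. Let $S_b$ be its part in the shell $b$, and let $R_b=\{i\in S:b\in E(i)\}$. Then
$$\alpha^2n^{3/2}=\sum_{i\in S}\sum_{b\notin E(i)}\langle Y_i,Y_{S_b}\rangle+\sum_b\langle Y_{R_b},Y_{S_b}\rangle.\tag{16}$$
Put $\Theta=\sqrt\nu\,(zK)^{1/4}$, and note that $\gamma\sqrt K\lesssim\Theta^2$.

We have $\sum_b\sum_{h\le|S_b|}h\le2n$. By (13), (15) and the Cauchy–Schwarz inequality, the first sum in (16) is at most
$$n\big(2n\gamma+C\nu\sqrt{zKn}\big)\lesssim\Theta^2n^{3/2}.$$

In the second sum we use $\|Y_{R_b}\|\le\alpha|R_b|^{3/4}$, and we bound $\|Y_{S_b}\|$ by (14). Since $|R_b|\le n$ and $\sum_b|R_b|\lesssim nz$, Hölder's inequality gives
$$\sum_b|R_b|^{3/4}|S_b|^{3/4}\le\Big(\sum_b|R_b|^3\Big)^{1/4}n^{3/4}\lesssim z^{1/4}n^{3/2}.$$
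Also $\sum_b|R_b|^{3/4}|S_b|\le K^{1/4}n^{3/2}$. So the second sum is $\lesssim\alpha\Theta n^{3/2}$. We obtain $\alpha^2\lesssim\Theta^2+\alpha\Theta$, hence $\alpha\lesssim\Theta$.

At most $28K/x\lesssim\sqrt M$ shells are not light. By (14) and Hölder's inequality, the sum of at most $K$ survivors from these shells has norm $\lesssim\Theta K^{3/4}$. Altogether, $\Gamma(A)\lesssim\Theta K^{3/4}$.

*Conclusion.* We have $\tau^2\asymp\sigma^2d/(\varepsilon m)$, and $\Lambda\lesssim N\sigma^2$ because $d\lesssim mK$. Therefore
$$\frac{\Gamma(A)^2}{N^2}\lesssim\varepsilon^2\sqrt\lambda\,M^{1/4}\nu\lesssim\sigma^2\varepsilon\sqrt\lambda\Big(M^{1/4}\sqrt{\frac{\lambda d}m}+\frac d{mM}\Big)\lesssim\sigma^2\varepsilon\lambda^2\Big(\Big(\frac dm\Big)^{3/5}+\frac d{m^2}\Big).$$
By Lemma 1(b),
$$\|\hat\mu^{(2)}-\mu\|\lesssim\sqrt{T/N}+\lambda\sigma\sqrt\varepsilon\,\big(\sqrt m+(d/m)^{3/10}+\sqrt d/m\big).$$
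For either value of $m$, the right side is $\lesssim\lambda\Psi$. ■

## 5. Optimality among rank estimators

We start with rules applied to block means. This simple case shows the obstruction: a group of points can be shifted in a common direction without changing any rank.

**Proposition 1** *Fix a partition of $[N]$ into $3K$ blocks of equal size. For every $d\ge1$ and every rank estimator applied to the block means, there are data satisfying Assumption 1 for which the error is at least $\sqrt{TK/N}/13$ with probability at least $1/3$.*

**Proof.** Form three groups of $K$ blocks, and let $(n_1,n_2,n_3)=(10,11,13)$. In group $k$, let $\tilde X_i$ be uniform on a centred sphere of radius $\sqrt{Tn_k/13}$. Place these spheres in mutually orthogonal subspaces of dimension $\lceil d\rceil$, all orthogonal to a unit vector $u$. With $t^2=3TK/(13N)$, the squared distances between block means are $t^2(n_k+n_{k'})$. The six sums $n_k+n_{k'}$ are distinct integers.

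Choose a group $l$. By changing one datum in each of its blocks, replace each of its block means $y$ by $\sqrt{1-1/(4n_l)}\,y+tu/2$. Squared distances within the group decrease by $t^2/2$, and the others are unchanged. The ranks therefore do not depend on $l$. For some $l$, group $l$ receives total weight at least $1/3$ with probability at least $1/3$. The error along $u$ is then at least $t/6$. ■

The inliers in Proposition 1 are not identically distributed, which Depersin and Lecué also allow. We now return to the ranks of the distances between the data themselves, and use only i.i.d. inliers.

**Theorem 3** *For every $d\ge1$, and even if the $\tilde X_i$ are required to be i.i.d.,*
$$\mathcal R_{row}\gtrsim\sqrt{T/N}+\sigma\sqrt\varepsilon\,d^{1/4}+\varepsilon\sqrt T,\qquad\mathcal R\gtrsim\sqrt{T/N}+\varepsilon^{3/2}\sqrt T,\qquad\mathcal R\ge e^{-C\sqrt\lambda}\,\Psi.$$
*The last bound remains true if we also require $\mathcal O=\emptyset$.*

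At confidence $1-e^{-K}$, every estimator needs a radius of at least
$$c\big(\sqrt{T/N}+\sigma\sqrt\varepsilon\big)\tag{17}$$
on uncorrupted Gaussian data with covariance $\sigma^2I_{\lfloor d\rfloor}$ (Depersin and Lecué, 2021, Theorem 4). The other terms come from families of configurations that have the same ranks.

Let $0<\theta\le1$. Let $\Omega=\Omega_1\sqcup\dots\sqcup\Omega_m$ be a finite set with classes of equal size $n$, where $mn\ge d$. Put $\Omega_0=\emptyset$, and let $\mathbf 1_l$ be the indicator of $\Omega_l$. Symmetric matrices $H^0,\dots,H^m$ indexed by $\Omega$ form an *$(m,\theta)$-family* if the following conditions hold.

1. Their diagonal entries lie in $[10,11]$ and their other entries lie in $[-1,1]$.
2. $H^l-\theta\mathbf 1_l\mathbf 1_l^\top\succeq0$, and the restriction of $H^l$ to $\Omega\setminus\Omega_l$ has operator norm at most $20$.
3. The order of the diagonal entries does not depend on $l$. Neither does the order of the numbers $H^l_{\xi\xi}+H^l_{\zeta\zeta}-2H^l_{\xi\zeta}$, $\xi\ne\zeta$.

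For a *row family*, the last requirement is imposed only for each fixed $\xi$. Put $\bar m=\lceil10/\varepsilon\rceil$.

**Lemma 4** *If an $(m,\theta)$-family exists and $m\le\bar m$, then*
$$\mathcal R\gtrsim\sqrt\varepsilon\,\min\big(\sqrt{\theta T/m},\ \sigma\sqrt m\big).$$
*If $m=\bar m$, the second term of the minimum can be omitted. A row family gives the same bounds for $\mathcal R_{row}$.*

**Proof.** If $m>K$, the claim follows from (17). Assume $m\le K$, and put $\beta=m/\bar m$ and $t^2=T/(50\beta)$. Let the law $\pi$ spread mass $\beta$ uniformly on $\Omega$ and give mass $1-\beta$ to an extra label $o$.

Choose vectors $\phi_l(\xi)$ with Gram matrix $H^l-\theta\mathbf 1_l\mathbf 1_l^\top$, orthogonal to a unit vector $u$. Set $\Phi_l(o)=0$ for all $l$. For $\xi\in\Omega$, set
$$\Phi_0(\xi)=t\big(\phi_0(\xi)+u/\sqrt d\big),\qquad\Phi_l(\xi)=t\big(\phi_l(\xi)+\sqrt\theta\,\mathbf 1_l(\xi)u\big)\quad(l\ge1).$$

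Draw i.i.d. labels $\xi_i$ from $\pi$. Squared distances between $o$ and $\Omega$ are at most $12t^2$, and those between distinct labels of $\Omega$ are at least $18t^2$. By condition 3, the $m+1$ samples $(\Phi_l(\xi_i))_i$ have the same ranks. With common randomization, they receive the same weights. Let $W_l$ be the total weight of the indices with $\xi_i\in\Omega_l$.

By conditions 1 and 2, the law of $\Phi_l(\xi)$ given $\xi\notin\Omega_l$ has second moment at most $13t^2\beta\le T$. Its second moment in any direction is at most $42t^2\beta/d\le\sigma^2$. Resampling the labels that fall in $\Omega_l$ from this conditional law produces an i.i.d. sample. So the $l$-th sample is an admissible corruption of it whenever at most $K$ labels fall in $\Omega_l$. Otherwise we let the adversary do nothing, and this case has probability at most $(e/10)^K\le e^{-K}$.

Suppose that the estimator achieves the radius $r$. Since $(2m+1)e^{-K}<1$, there is an outcome on which it succeeds for all $m+1$ samples. Projecting on $u$ gives
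$$t\sqrt\theta\,|W_l|\le r\quad(1\le l\le m),\qquad\frac t{\sqrt d}\Big|\beta-\sum_lW_l\Big|\le r.\tag{18}$$
Thus $\beta t\le r(m/\sqrt\theta+\sqrt d)$, where $\beta t\asymp\sqrt{m\varepsilon T}$. If $m=\bar m$, then $\sum_lW_l=\beta=1$, and the term $\sqrt d$ is not needed. ■

**Proof of Theorem 3.** *First bound.* For $\xi\in\Omega_k$, put
$$H^l_{\xi\xi}=10+\frac k{2m}+\frac12\mathbf 1\{1\le l\le k\}.$$
Let the off-diagonal entries be $1/4$ within $\Omega_l$ and zero elsewhere. For fixed $\xi$ and $\zeta\ne\xi$, the number $H^l_{\zeta\zeta}-2H^l_{\xi\zeta}$ is a strictly increasing function of the class of $\zeta$. This is therefore a row family with $\theta=1/4$. Apply Lemma 4 with $m=\bar m$ and with $m=\min(\lceil\sqrt d\rceil,\bar m)$, and add (17).

*Second bound.* Take $\theta=1/(4m)$ and $\eta=1/(8mn)$. On $\Omega_k$, let the diagonal entries of $H^l$ be $10+k/m$ and the off-diagonal entries be $\eta+\theta\mathbf 1\{k=l\}$. Entries between classes are zero. Conditions 1 and 2 are immediate.

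Squared distances between the classes $k$ and $k'$ equal $20+(k+k')/m$. Those within the class $k$ lie strictly between $20+(2k-1)/m$ and $20+2k/m$. So condition 3 holds. Apply Lemma 4 with $m=\bar m$, and add (17).

*Third bound.* For every integer $m\le d^{3/8}$, we construct a family with
$$\theta\ge e^{-C\sqrt\lambda}(m/d)^{2/5}.\tag{19}$$
Each class will be spread over many values of the norm. Shifting one class will then force only a sparse perturbation of the others.

*The norm levels.* Choose a prime $p\in[e^{\sqrt\lambda},4e^{\sqrt\lambda}]$, which is necessarily odd. Let $j$ be the least positive integer such that $s=p^j\ge(d/m)^{1/5}$. Then $s^3\ge m$. Choose $m$ distinct polynomials over $\mathbb F_s$ of the form
$$f_k(x)=a_kx^p+b_kx+c_k.$$
Such polynomials also underlie the codes of Gabidulin (1985).

Identify $\mathbb F_s^2$ with $\mathbb F_p^{2j}$. Encode a vector as an integer by reading its coordinates, taken in $\{0,\dots,p-1\}$, as digits in base $2p$. Let $A_k$ encode the graph of $f_k$. It consists of $s$ integers in $[0,P]$, where $P=4^js^2$. We claim that
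$$\big|\{b\in A_k:a+b\in A_l+A_l\}\big|\le p\qquad(k\ne l,\ a\in A_k).\tag{20}$$
Adding two codes produces no carry, so equal integer sums give equal vector sums. The sum of two points on the graph of $f_k$ has the form $(y,f_k(y)+c_k)$. If $a+b\in A_l+A_l$, then $y$ is a root of the nonzero polynomial $f_k+c_k-f_l-c_l$, whose degree is at most $p$. Given $a$, this root determines $b$, which proves (20).

*The signs.* Let $q$ be the power of two in $[s^2,2s^2)$. We use the mutually unbiased bases of Wocjan and Beth (2005). Index the coordinates of $\mathbb R^{q^2}$ by the plane $\mathbb F_q^2$, and choose $s$ slopes. On each line of slope $a$, place the normalized rows of a Hadamard matrix of order $q$. These vectors form the columns of an orthogonal matrix $U_a$. Lines of different slopes meet once, so $qU_a^\top U_b$ has entries $\pm1$ for $a\ne b$.

Let $S$ be the $s\times s$ block matrix with off-diagonal blocks $qU_a^\top U_b$. For each diagonal block, take a symmetric Hadamard matrix of order $q^2$ and replace its diagonal by zeros. Then $S$ is symmetric, with zero diagonal and all other entries $\pm1$. Each block has norm at most $q+1$. Since the block matrix $(U_a^\top U_b)_{a,b}$ is positive semidefinite,
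$$S\succeq-(2q+1)I.\tag{21}$$

*The family.* Put $\Omega_k=\{k\}\times A_k\times[q^2]$, so that $n=sq^2\ge d/m$. Place a copy of $S$ on each $\Omega_k$, with its blocks indexed by $A_k$. Set
$$\theta=\frac1{10pP},\qquad\eta=\frac\theta{4mn}.$$
As $j\le1+\sqrt\lambda$ and $s\le p(d/m)^{1/5}$, the bound (19) holds. Entries between classes are zero. For distinct $\xi=(k,a,\cdot)$ and $\zeta=(k,b,\cdot)$, define $H^l_{\xi\xi}=10+a/P$ and
$$H^l_{\xi\zeta}=\eta kS_{\xi\zeta}+\begin{cases}\theta(1+S_{\xi\zeta})&\text{if }k=l,\\ 2\theta S_{\xi\zeta}&\text{if }k>l\ge1\text{ and }a+b\in A_l+A_l,\\ 0&\text{otherwise.}\end{cases}$$

Condition 1 is clear. For condition 2, note that $\|\eta kS\|_{op}\le\theta/4$. On $\Omega_l$, the matrix $H^l-\theta\mathbf 1_l\mathbf 1_l^\top$ equals $(\theta+\eta l)S$ plus a diagonal matrix with entries at least $9$. It is positive by (21). On any other class, (20) shows that the term $2\theta S$ occupies at most $p$ blocks in each block row. Its norm is thus at most $2\theta p(q+1)\le1$, and the eigenvalues on that class lie in $[8,13]$.

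For condition 3, a pair of labels with levels $a,b$ has squared distance $20+(a+b)/P-2H^l_{\xi\zeta}$, where $|2H^l_{\xi\zeta}|<1/(2P)$. Pairs with different sums $a+b$ therefore keep their order. Now fix $l\ge1$ and a value of $a+b$. If this value is not in $A_l+A_l$, the entries of $H^l$ and $H^0$ agree. If it is, the entries of $H^l$ are the images of those of $H^0$ under the strictly increasing map
$$y\mapsto y+2\theta\mathbf 1\{y\ge\eta l\}-2\theta\mathbf 1\{y<-\eta l\}.$$
So we have an $(m,\theta)$-family.

Apply Lemma 4 with $m=\min(\lfloor d^{3/8}\rfloor,\bar m)$. If $m<\bar m$, we get $\mathcal R\ge e^{-C\sqrt\lambda}\sigma\sqrt\varepsilon\,d^{3/16}$, and in this case $(\varepsilon d)^{3/10}\lesssim d^{3/16}$. If $m=\bar m$, we get $\mathcal R\ge e^{-C\sqrt\lambda}\sigma\sqrt\varepsilon\,(\varepsilon d)^{3/10}$, and in this case $d^{3/16}\lesssim(\varepsilon d)^{3/10}$. Together with the second bound, this proves the third.

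*Data without outliers.* Since $\Psi\le4\sqrt{\varepsilon T}$, the bound (17) suffices if $d<3$ or $K<2\lambda$. Otherwise, repeat the argument with $K'=\lfloor K/\lambda\rfloor$ in place of $K$, with one change in the proof of Lemma 4.

For $l\ge1$, let $\pi_l$ be obtained from $\pi$ by dividing the mass of $\Omega_l$ by $d$ and renormalizing. Under $\pi_l$, the class $\Omega_l$ contributes at most $13t^2\beta/d$ to the second moment of $\Phi_l(\xi)$. The other labels contribute at most $23t^2\beta/d$ in any direction. So this law satisfies the moment bounds, and its mean along $u$ is at most $t\sqrt\theta/(2\bar m)$.

On sequences with at most $K'$ labels in $\Omega_l$, we have $\pi^{\otimes N}\le d^{K'}\pi_l^{\otimes N}$. Under $\pi^{\otimes N}$, the probability of drawing such a sequence and failing on it is therefore at most $d^{K'}e^{-K}\le e^{-K'}$. The same union bound applies, and the first inequality in (18) becomes
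$$W_l\le\frac\beta{2m}+\frac r{t\sqrt\theta}.$$
This costs only a factor $2$. Replacing $K$ by $K'$ divides $\Psi$ by at most $(2\lambda)^{3/2}$, which is absorbed in $e^{-C\sqrt\lambda}$. ■

Theorems 1–3 prove (2)–(4). Apart from the sampling term $\sqrt{T/N}$, the rate $\Psi$ has three regimes, separated at $\varepsilon=d^{-3/8}$ and $\varepsilon=d^{-2/7}$. In each of them it exceeds the subgaussian deviation term $\sigma\sqrt\varepsilon$ by at least the factor $d^{3/16}$.

## References

Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan. Fixing by mixing: a recipe for optimal Byzantine ML under heterogeneity. In *AISTATS*, 2023.

O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. arXiv:1802.04308, 2018.

A. Das, D. Nagaraj, S. Pal, A. S. Suggala, and P. Varshney. Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. arXiv:2410.20135, 2024.

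J. Depersin and G. Lecué. Fast and simple algorithms for robust mean estimation. Manuscript, n.d.

J. Depersin and G. Lecué. Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. arXiv:2102.00995, 2021.

J. Depersin and G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*, 50, 2022.

I. Diakonikolas, D. M. Kane, and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. In *NeurIPS*, 2020.

E. M. El Mhamdi, R. Guerraoui, and S. Rouault. The hidden vulnerability of distributed learning in Byzantium. In *ICML*, 2018.

E. M. Gabidulin. Theory of codes with maximum rank distance. *Problems Inform. Transmission*, 21, 1985.

S. B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*, 48, 2020.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.*, 17, 2016.

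S. Janson and A. Ruciński. The deletion method for upper tail estimates. *Combinatorica*, 24, 2004.

Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *STOC*, 2020.

T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33, 2005.

M. Kleindessner and U. von Luxburg. Lens depth function and $k$-relative neighborhood graph: versatile tools for ordinal data analysis. *J. Mach. Learn. Res.*, 18, 2017.

K. A. Lai, A. B. Rao, and S. Vempala. Agnostic estimation of mean and covariance. In *FOCS*, 2016.

Z. Liu and R. Modarres. Lens data depth and median. *J. Nonparametr. Stat.*, 23, 2011.

G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 47, 2019.

G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, 49, 2021.

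S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21, 2015.

R. I. Oliveira, Z. F. Rico, and P. Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.

S. Ramaswamy, R. Rastogi, and K. Shim. Efficient algorithms for mining outliers from large data sets. In *SIGMOD*, 2000.

J. Steinhardt, M. Charikar, and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. In *ITCS*, 2018.

P. Wocjan and T. Beth. New construction of mutually unbiased bases in square dimensions. *Quantum Inf. Comput.*, 5, 2005.
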